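# A Tolerant Universal Tester-Learner for Halfspaces under All Isotropic Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that, on an arbitrary labeled sample in $\mathbb R^d$, either rejects or returns a halfspace whose error is certified to be within $2\eta+\epsilon$ of the best possible. It accepts whenever the covariates come from an unknown isotropic log-concave distribution, even if an adversary has replaced an $\eta$ fraction of the examples. The running time is $d^{O(1/\epsilon^2)}\exp(\mathrm{poly}(1/\epsilon))$. The exponent of $d$ matches the statistical query lower bound for uncorrupted Gaussian covariates without testing. The proof makes the following picture precise:

> *Once a few efficiently discoverable directions are subtracted from the normal vector of a halfspace, the remainder acts like a random shift of the threshold.*

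These directions are encoded in high-order cumulants, which cannot be estimated accurately from corrupted data. We show that any feasible point of a certain semidefinite program can be used in their place.

## 1 Introduction

In *agnostic learning* of halfspaces we observe independent draws of a pair $(X,Y)\in\mathbb R^d\times\{\pm1\}$ with law $D$. We seek $h=(w,\theta)$ whose error
$$\mathrm{err}_D(h)=\mathbb P\big(Y(\langle w,X\rangle-\theta)\le0\big)$$
is at most $\mathrm{opt}_D+\epsilon$, where $\mathrm{opt}_D=\inf_h\mathrm{err}_D(h)$. Efficient algorithms for this task need an assumption on $X$, such as log-concavity, that cannot be verified from a sample of reasonable size. A user who obtains a large error therefore cannot tell whether no good halfspace exists or the assumption has failed.

A *tester-learner* [RV23] removes this ambiguity. It may reject the data, but when it accepts, its output must be nearly optimal whatever the distribution is. It must accept when the assumption holds. A tester-learner is *universal* [GKSV23] if it accepts a whole nonparametric family of distributions without being told which member it faces. It is *tolerant* [GSSV24] if it still accepts when an $\eta$ fraction of the data violates the assumption.

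We ask whether there is an efficient tester-learner that is universal for isotropic log-concave distributions, is tolerant, and loses no multiplicative factor in $\mathrm{opt}_D$. We show that there is. Moreover, it outputs a halfspace, and the exponent of $d$ in its running time has the same order as for plain agnostic learning under the Gaussian distribution.

### Related Work

The first tester-learners with error $\mathrm{opt}_D+\epsilon$ compare the empirical moments with those of one known distribution [RV23, GKK23]. For the Gaussian distribution, the time in [GKK23] is $d^{\tilde O(1/\epsilon^2)}$. The tolerant and contamination-resistant algorithms of [GSSV24, KSTV25] also use a reference distribution and rely on low-degree polynomial approximation. The universal tester-learner of [GKSV23] accepts all well-behaved distributions that satisfy a Poincaré inequality. It runs in fully polynomial time, but its error is $O(\mathrm{opt}_D)+\epsilon$. The related task of certifying anti-concentration is solved in quasi-polynomial time for several non-Gaussian families in [BKR+24].

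General log-concave covariates are difficult even without testing or corruption. Polynomial regression [KKMS08] takes time $d^{\exp(\mathrm{poly}(1/\epsilon))}$ for this class [KKM13]. The obstacle is that polynomial approximation under exponential tails converges only logarithmically in the degree [FGR78]. Faster algorithms with a multiplicative loss are given in [ABL17, DKM26, Zhe26].

For Gaussian covariates, learners that output a halfspace of error $\mathrm{opt}_D+\epsilon$ appear in [DKK+21, TV26]. The latter takes time $d^{O(1/\epsilon^2)}+\exp(\tilde O(\epsilon^{-2.5}))$. The extension beyond the Gaussian case is raised in [LV25]. Statistical query algorithms need complexity $d^{\Omega(1/\epsilon^2)}$ already in the Gaussian case [DKPZ21].

### Contributions and Remarks

Our main result, Theorem 1, is a certifying algorithm for empirical error minimization. It yields a tolerant universal tester-learner. It also yields an agnostic learner for an unknown isotropic log-concave distribution when both covariates and labels are adversarially corrupted.

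Corruption is the main difficulty. We need cumulants of order about $1/\epsilon^2$, and these are sensitive to events of exponentially small probability, which the adversary can erase or fabricate. We therefore treat the cumulants as unknowns in a semidefinite program whose constraints are consequences of the Poincaré inequality. The program is never rounded. We search for directions in tensors formed from its solution, and we prove directly that the resulting candidates compete with every halfspace.

Several ingredients come from earlier work:

- The Appell polynomials and their variance bound appear in [LL22], following the use of the Poincaré inequality in [KSS18]. See also [BKL26] for cumulant bounds.
- Boolean unknowns that mark uncorrupted points are used in [HL18, KSS18].
- Rounding a tensor with a Gaussian vector goes back to [KN08, BKS15].
- Averaging out a direction to obtain a mixture of parallel halfspaces is from [DKK+21]. Relevant directions are found iteratively in [DIKZ25].
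- Taylor expansion of a Fourier-mollified threshold is used in [DKN10].

The exponent of $d$ is the only quantity that we have optimized. In particular, our dimension-free factor $\exp(O(\epsilon^{-10}))$ is worse than what is known for Gaussian covariates.

## 2 Problem Setup and the Main Result

For $K\ge1$, let $\mathcal D_K$ be the set of laws of random vectors $X\in\mathbb R^d$ with the following three properties:

- $X$ is isotropic, meaning that it has mean zero and identity covariance.
- For every unit vector $w$, the density of $\langle w,X\rangle$ is at most $K$.
- For all locally Lipschitz, square-integrable $f$, we have $\operatorname{Var}f(X)\le K\,\mathbb E\|\nabla f(X)\|^2$.

We identify a list $P$ of labeled points with its empirical distribution. Constants $C$ and those in $O(\cdot)$ depend only on $K$. We count real arithmetic operations and, as is customary, treat semidefinite programming and eigenvalue computation as exact subroutines of polynomial cost.

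**Theorem 1.** *For $d\ge2$ and $\epsilon\in(0,1/2)$ there are $n=(d/\epsilon)^{O(1/\epsilon^2)}$ and a randomized algorithm with the following properties. Given $\eta\in[0,1]$ and a list $P$ of $n$ labeled points, it runs in time $d^{O(1/\epsilon^2)}\exp(O(\epsilon^{-10}))$ and either rejects or returns a halfspace $h$.*

1. *(Soundness.) For every $P$, with probability at least $1-\epsilon$, the algorithm rejects or*
$$\mathrm{err}_P(h)\le\mathrm{opt}_P+2\eta+\epsilon .$$
2. *(Completeness.) Let $P^\star$ consist of $n$ independent draws from a distribution whose covariate law is in $\mathcal D_K$. With probability at least $1-\epsilon$ over $P^\star$, the algorithm accepts every $P$ that differs from $P^\star$ in at most $\eta n$ positions.*

The one-dimensional marginals of an isotropic log-concave distribution have density at most $1$ [LV07, Lemma 5.5]. By the recent proof of the Kannan–Lovász–Simonovits conjecture, its Poincaré constant is at most a universal constant ([BKL26, Theorem 1.1]; see also [BK26]). Thus a single class $\mathcal D_K$ contains all such distributions. Only the following corollary depends on this fact.

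**Corollary 2.** *Each of the following can be done in time $d^{O(1/\epsilon^2)}\exp(O(\epsilon^{-10}))$, with absolute implied constants and failure probability at most $\epsilon$.*

1. *Given $\eta$ and samples from an arbitrary $D$, reject or return a halfspace with $\mathrm{err}_D(h)\le\mathrm{opt}_D+2\eta+\epsilon$. The algorithm accepts whenever the covariate law is within total variation distance $\eta$ of some isotropic log-concave distribution.*
2. *Let $D$ have isotropic log-concave covariates. Given $\eta$ and a sample in which an adversary, after inspecting it, has replaced an $\eta$ fraction of the examples, return a halfspace with $\mathrm{err}_D(h)\le\mathrm{opt}_D+4\eta+\epsilon$.*

*Proof.* We rescale $\epsilon$ by a constant at the end. By the Vapnik–Chervonenkis inequality, the errors of all halfspaces on an uncorrupted sample are within $\epsilon$ of their population errors.

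For the first claim, couple each covariate with a log-concave one so that they differ with probability at most $\eta$. By Hoeffding's inequality at most $(\eta+\epsilon)n$ pairs differ, and we apply Theorem 1 with $\eta+\epsilon$. For the second claim, apply Theorem 1 and note that the corruption changes every empirical error by at most $\eta$. ∎

The rest of the paper proves Theorem 1. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. For a symmetric tensor $T$, we write $T[B]$ for its contraction with a tensor $B$ over all indices of $B$. For a homogeneous polynomial $p$, we write $\|p\|$ for the norm of its symmetric coefficient tensor. This is at most the norm of any other coefficient tensor of $p$.

## 3 Finding the Directions in Which a Tensor Is Large

Let $p$ be a real homogeneous polynomial on $\mathbb R^d$. Let $g\in\mathbb C^d$ have independent standard complex Gaussian entries, with $\mathbb E|g_i|^2=1$. Choose one of the four vectors $\pm\operatorname{Re}\nabla p(g)$, $\pm\operatorname{Im}\nabla p(g)$ uniformly and normalize it, taking $e_1$ if it is zero. We call the result $\operatorname{Dir}(p)$.

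**Lemma 3.** *Suppose that $p$ has degree $m\ge1$ and $\|p\|\le1$. If $\|u\|\le1$ and $|p(u)|\ge\delta^m$ with $\delta>0$, then*
$$\mathbb P\big(\langle\operatorname{Dir}(p),u\rangle\ge\delta/10\big)\ge\exp(-Cm/\delta^2).$$

*Proof.* We have $\delta\le\|u\|$. After dividing $u$ and $\delta$ by $\|u\|$ and rotating, we may assume $u=e_1$.

Monomials in $g$ are orthogonal, with $\mathbb E|g^\alpha|^2=\alpha!$. Hence a homogeneous $f$ of degree $j$ satisfies $\mathbb E|f(g)|^2=j!\|f\|^2$ and $\mathbb E\|\nabla f(g)\|^2=j\,\mathbb E|f(g)|^2$. Write $g=(t,y)$, $p(t,y)=\sum_{a=0}^m t^ap_a(y)$ and $b_a=\mathbb E|p_a(y)|^2$. Then $\sum_a a!\,b_a\le m!$ and $b_m\ge\delta^{2m}$. Put
$$\Psi(\rho)=\sum_a b_a\rho^{2a},\qquad \mu(\rho)=\frac{\sum_a a\,b_a\rho^{2a}}{\Psi(\rho)} .$$
The function $\mu$ is nondecreasing, and $\mu(\rho)/\rho$ is the derivative of $\frac12\log\Psi$.

Since $m^a/a!\le m^m/m!$, we have $\Psi(\sqrt m)\le m^m$. At $\rho_1=e\sqrt m/\delta$ we have $\Psi(\rho_1)\ge e^{2m}m^m$. Thus some $\rho_0\in[\sqrt m,\rho_1]$ has $\mu(\rho_0)/\rho_0\ge m/\rho_1$. With $\gamma=\delta/(2e)$, it follows that $\mu(\rho)/\rho\ge\gamma\sqrt m$ on $[\rho_0,2\rho_0]$. The probability that $|t|$ lies in this interval is $e^{-\rho_0^2}-e^{-4\rho_0^2}\ge e^{-\rho_1^2}/2$.

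Fix such a $t$, and let $\rho=|t|$, $U=|\partial_tp|^2$ and $V=\|\nabla_yp\|^2$. Orthogonality and Jensen's inequality give
$$\mathbb E_yU=\sum_a a^2b_a\rho^{2a-2}\ge\gamma^2m\Psi(\rho),\qquad \mathbb E_yV=\sum_a(m-a)b_a\rho^{2a}\le m\Psi(\rho).$$
So the event $\{U>\gamma^2V/2\}$ carries at least half of $\mathbb E_yU$.

Gaussian hypercontractivity states that $\mathbb E|f|^4\le9^m(\mathbb E|f|^2)^2$ for polynomials $f$ of degree at most $m$ [Jan97, Chapter 5]. By Cauchy–Schwarz, the event therefore has probability at least $9^{-m}/4$. On it, $U>(\gamma^2/3)\|\nabla p\|^2\ge(\delta/10)^2\|\nabla p\|^2$. The corresponding strict inequality holds for the real or the imaginary part of $\nabla p$. We choose that part and the correct sign with probability at least $1/4$. ∎

Cumulant tensors do not have dimension-free norm, but they have a weaker property. We call a symmetric tensor $T$ of order at least $3$ *admissible* if $\|T[B]\|\le\|B\|$ for every vector and every matrix $B$. The important feature of the next proposition is that the power of $d$ in its success probability does not depend on $\delta$.

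**Proposition 4.** *Let $T$ be admissible of order $h+2$, and let $\delta\in(0,1/2)$. In time $d^{O(h+\delta^{-2})}e^{O(h\delta^{-2})}$, and with failure probability at most $e^{-1/\delta^2}$, we can construct a sampler of unit vectors $b$ with the following property. For every $u$ with $\|u\|\le1$ and $|T[u^{\otimes(h+2)}]|\ge\delta^h$,*
$$\mathbb P\big(\langle b,u\rangle\ge\delta/20\big)\ge d^{-4}\exp\big(-Ch\delta^{-2}\log(1/\delta)\big).$$
*Drawing a sample costs no more than the construction.*

*Proof.* Let $M(x)=T[x^{\otimes h}]$, a symmetric $d\times d$ matrix. Define the $d^h\times d$ matrix $F(x)$ by $F(x)y=T[x\otimes y]$, and let $G(x)=F(x)^{\mathsf T}F(x)$. Then $F(x)y=F(y)x$ and $\operatorname{tr}G(x)\le\|x\|^2$. Set
$$\nu=\delta^h/(2h),\qquad\beta=\nu\delta/160 .$$

*Step 1: polynomials of small norm.* Call a homogeneous matrix polynomial *contractive* if it can be written as $N(x)=\sum_IN_Ix^I$, over ordered tuples of indices $I$, with $\sum_IN_I^{\mathsf T}N_I\preceq\mathrm{Id}$. Products of contractive polynomials are contractive.

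Admissibility for vectors shows that $M$ and $F$ are contractive. The adjoint of the bound for matrices shows that $F^{\mathsf T}$ is contractive, and hence so is $G$. If $N$ is square and contractive, then
$$\|\operatorname{tr}(ZN(\cdot))\|\le1\qquad\text{whenever }Z\succeq0,\ \operatorname{tr}Z\le1. \tag{1}$$
Indeed, for $Z=yy^{\mathsf T}$ with $\|y\|\le 1$ we have $\sum_I(y^{\mathsf T}N_Iy)^2\le\sum_I\|N_Iy\|^2\le1$, and the general case follows by convexity. Gradients of the polynomials below are evaluated by matrix multiplication, without expanding them.

*Step 2: a packing bound.* Suppose that unit vectors $z_1,\dots,z_r$ satisfy
$$\|F(z_i)\|_{\rm op}\ge\beta,\qquad|\langle z_i,z_j\rangle|\le\beta^4\quad(i\ne j). \tag{2}$$
Let $m$ be the least positive even integer with $\beta^{2m}\le1/(2d^2)$. The polynomial $\operatorname{tr}(G(x)^{m/2})/d$ has norm at most $1$ by (1), and its value at each $z_i$ is at least $\beta^m/d$. Consequently
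$$r^2\beta^{2m}/d^2\le\Big\|\sum_iz_i^{\otimes m}\Big\|^2\le r+r^2\beta^{4m}.$$
This gives $r\le2d^2\beta^{-2m}\le4d^4\beta^{-4}$.

*Step 3: a long list.* Let $\mathcal U=\{x:\|x\|\le1,\ \|M(x)\|_{\rm op}\ge(\delta/2)^h\}$. Let $\ell$ be the least positive even integer with $h\ell\ge\log_2d$. The polynomial $p(x)=\operatorname{tr}(M(x)^\ell)/d$ has norm at most $1$ and is at least $(\delta/4)^{h\ell}$ on $\mathcal U$. By Lemma 3, for each $x\in\mathcal U$ the event $\langle\operatorname{Dir}(p),x\rangle\ge\delta/40$ has probability at least $\pi_0=d^{-C/\delta^2}e^{-Ch/\delta^2}$.

The set $\mathcal U$ contains a $\delta/80$-net of size at most $(C/\delta)^d$. Draw $\lceil(d\log(C/\delta)+\delta^{-2})/\pi_0\rceil$ independent copies of $\operatorname{Dir}(p)$. Except with probability $e^{-1/\delta^2}$, every $x\in\mathcal U$ then has inner product at least $\delta/80$ with a member of this long list. We assume this from now on.

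*Step 4: a short list.* We shorten the list by matching pursuit [MZ93]. Start with $\mathcal L=\emptyset$, and process each member $b$ of the long list as follows:

1. Set $b'=b$.
2. While some $z\in\mathcal L$ has $|\langle b',z\rangle|>\beta^5$, subtract $\langle b',z\rangle z$ from $b'$.
3. If now $\|F(b')\|_{\rm op}\ge\beta$, add $b'/\|b'\|$ to $\mathcal L$.

Each subtraction lowers $\|b'\|^2$ by the square of its coefficient. So there are at most $\beta^{-10}$ subtractions, and
$$b=b'+\sum_i\alpha_iz_i,\qquad z_i\in\mathcal L,\qquad\sum_i|\alpha_i|\le\beta^{-5}. \tag{3}$$
A vector is added only if $\beta\le\|b'\|\le1$. Hence $\mathcal L$ satisfies (2), and $|\mathcal L|\le4d^4\beta^{-4}$.

*Step 5: the short list suffices.* Let $u$ be as in the statement. Then $M(u)$ has a unit eigenvector $v$ with eigenvalue at least $\delta^h$ in absolute value. Let $\tilde u$ be the projection of $u$ onto the span of the eigenvectors of $G(v)$ with eigenvalue at least $\nu^2$. Then $\|T[v\otimes(u-\tilde u)]\|\le\nu$. Replacing $u$ by $\tilde u$ one index at a time gives
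$$|v^{\mathsf T}(M(u)-M(\tilde u))v|\le h\nu=\delta^h/2 .$$
Thus $\tilde u\in\mathcal U$, and some $b$ in the long list has $\langle b,\tilde u\rangle\ge\delta/80$. By the definition of $\tilde u$, this implies $\|F(v)b\|\ge\nu\delta/80=2\beta$.

Consider (3) for this $b$. If $\|F(v)b'\|\ge\beta$, then $b'/\|b'\|$ was added to $\mathcal L$. Otherwise $\|F(v)\sum_i\alpha_iz_i\|\ge\beta$. In both cases some $z\in\mathcal L$ has $\|F(v)z\|\ge\beta^6$, that is, $v^{\mathsf T}G(z)v\ge\beta^{12}$.

Let $\ell'$ be the least positive even integer with $2^{-h\ell'}\le\beta^{12}$, so that $h\ell'=O(h\log(1/\delta))$. The sampler picks $z\in\mathcal L$ uniformly and returns $\operatorname{Dir}(p_z)$, where $p_z(x)=\operatorname{tr}(G(z)M(x)^{\ell'})$. We have $\|p_z\|\le1$ by (1). For the $z$ found above, $p_z(u)\ge\beta^{12}\delta^{h\ell'}\ge(\delta/2)^{h\ell'}$. Lemma 3 and the bound on $|\mathcal L|$ complete the proof. ∎

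## 4 A Semidefinite Relaxation of the Poincaré Inequality

From now on all covariates are multiplied by $\sigma=K^{-1/2}$. A distribution from $\mathcal D_K$ then has Poincaré constant at most $1$ and covariance $\sigma^2\mathrm{Id}$. Its linear functionals have exponential tails with absolute constants [GM83]. In particular, $\Lambda(v)=\log\mathbb Ee^{\langle v,X\rangle}$ is analytic near zero. Define symmetric tensors $\kappa_j$, $c_j$ and $a_j(x)$ by
$$\Lambda(v)=\sum_{j\ge2}\frac{\kappa_j[v^{\otimes j}]}{j!},\qquad e^{\Lambda(v)}=\sum_{j\ge0}c_j[v^{\otimes j}],\qquad e^{\langle v,x\rangle-\Lambda(v)}=\sum_{j\ge0}a_j(x)[v^{\otimes j}]. \tag{4}$$
These are the cumulants, the normalized moments and the Appell polynomials. Note that $a_1(x)=x$. For $q\ge1$ let
$$M_q(v)=\kappa_{q+2}[v^{\otimes q}]/(q+1)! .$$

**Lemma 5.** *For such an $X$, we have $\mathbb E\,(a_j(X)[B])^2\le\|B\|^2$ for every tensor $B$ of order $j$. Moreover, for all $q,\ell\ge1$, the symmetric coefficient tensor of $v\mapsto v^{\mathsf T}M_q(v)^\ell v$ is admissible.*

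*Proof.* We may take $B$ symmetric. By (4), for $j\ge1$ we have $\mathbb Ea_j(X)=0$ and $\partial_i\,a_j(x)[B]=a_{j-1}(x)[B[e_i]]$. The first claim follows from the Poincaré inequality by induction on $j$. By duality,
$$\|\mathbb E[f(X)a_j(X)]\|^2\le\operatorname{Var}f(X)\qquad(j\ge1). \tag{5}$$

We next show that $S=\kappa_{q+2}/(q+1)!$ is admissible. Comparing coefficients in $\mathbb E[\langle y,X\rangle e^{\langle v,X\rangle-\Lambda(v)}]=\langle y,\nabla\Lambda(v)\rangle$ gives
$$L_jy:=\kappa_{j+1}[y]/j!=\mathbb E[\langle y,X\rangle a_j(X)].$$
So $\|L_j\|_{\rm op}\le1$ by (5). The case $j=q+1$ is the required bound for vectors.

For a symmetric matrix $B$ we have $\mathbb E[X^{\mathsf T}BX\,e^{\langle v,X\rangle-\Lambda(v)}]=\langle B,\nabla^2\Lambda+\nabla\Lambda\otimes\nabla\Lambda\rangle$. The terms of degree $q$ give
$$\mathbb E[X^{\mathsf T}BX\,a_q(X)]=\frac{\kappa_{q+2}[B]}{q!}+\sum_{j=1}^{q-1}\operatorname{Sym}\big((L_j\otimes L_{q-j})B\big).$$
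Since $\operatorname{Var}(X^{\mathsf T}BX)\le4\|B\|^2$, we obtain $\|\kappa_{q+2}[B]\|/q!\le(q+1)\|B\|$. Hence $S$ is admissible.

One coefficient tensor of $v^{\mathsf T}M_q(v)^\ell v$ consists of $\ell$ copies of $S$ in a row, with consecutive copies contracted over one index. Contract a vector with a free index of copy $i$, or a matrix with free indices of copies $i\le j$. We can compute the result by absorbing the copies in the order $i,i+1,\dots,\ell,i-1,\dots,1$. Each step contracts $S$ with one or two indices of the current tensor, so no step increases the norm. Symmetrization averages over the choice of free indices, and therefore preserves the bound. ∎

We now fix the parameters. For a sufficiently large constant $C_1$, let
$$R=C_1/\epsilon,\qquad k=\text{the least even integer}\ge1000K^2R^2,\qquad\delta=\frac1{4\sqrt k},\qquad n=(dk)^{C_1k}.$$

Let $P=((x_i,y_i))_{i\le n}$ be arbitrary. Introduce unknowns $\xi_1,\dots,\xi_n$, subject to $\xi_i^2=\xi_i$, which are meant to mark the uncorrupted points. The entries of symmetric tensors $\kappa_3,\dots,\kappa_{2k}$ are also unknowns. We set $\kappa_2=\sigma^2\mathrm{Id}$ and $\kappa_j=0$ for $j>2k$. Reading (4) as an identity of formal series makes $c_j$, $a_j(x)$ and $M_q(v)$ polynomials in the unknowns.

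Give each entry of $\kappa_j$ *weight* $j$, and give each $\xi_i$ weight $k$. Let $\mathcal P_t$ be the span of the monomials of total weight at most $t$. The entries of $c_j$ and $a_j(x)$ lie in $\mathcal P_j$. The purpose of the weights is that $\mathcal P_{8k}$ has dimension only $n^{O(1)}$.

For a function $f$ of the examples, write
$$\mathsf S(f)=\frac1n\sum_{i=1}^n\xi_if(x_i,y_i).$$
Let $\mathsf I$ be the formal expectation of polynomials in $x$ of degree at most $2k$. It is defined by $\mathsf I(x^{\otimes j})=j!\,c_j$ and is linear over polynomials in the unknowns. For $1\le q\le2k-2$, let $\ell_q\ge2$ be the power of two with $2k<(q+2)\ell_q\le4k$, and put $h_q=q\ell_q$.

A *pseudo-expectation for $P$* is a linear map $\tilde{\mathbb E}:\mathcal P_{8k}\to\mathbb R$ with $\tilde{\mathbb E}1=1$ that satisfies the following conditions.

- **(P1)** $\tilde{\mathbb E}\,\mathsf I(p^2)\ge0$ for every polynomial $p$ in $x$ of degree at most $k$ with coefficients in $\mathcal P_{3k}$.
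- **(P2)** $\tilde{\mathbb E}\,\mathsf S(1)\ge1-\eta$ and $\tilde{\mathbb E}\,\mathsf S(xx^{\mathsf T})\preceq2\,\mathrm{Id}$.
- **(P3)** $\tilde{\mathbb E}\|\mathsf S(fa_j)\|^2\le2\,\tilde{\mathbb E}\,\mathsf S(f^2)$ for $1\le j\le k$ and every real function $f$ of the examples.
- **(P4)** For each $q$, the symmetric coefficient tensor $T_q$ of $v\mapsto\tilde{\mathbb E}[v^{\mathsf T}M_q(v)^{\ell_q}v]$, which has order $h_q+2$, is admissible.

These are linear matrix inequalities in $\tilde{\mathbb E}$, of total size $n^{O(1)}$.

Our second test concerns the mass near a hyperplane. Define
$$\varphi(t)=\Big(\frac{\sin(Rt/2)}{Rt/2}\Big)^2=\frac1R\int_{-R}^R\Big(1-\frac{|\omega|}R\Big)e^{\mathrm i\omega t}d\omega,\qquad H(s)=\sup_{\tau\in\mathbb R}\frac1n\sum_{i=1}^n\varphi(\langle s,x_i\rangle-\tau). \tag{6}$$

**Proposition 6.** *Let $P^\star$ be as in Theorem 1. With probability at least $1-\epsilon$, every $P$ that differs from $P^\star$ in at most $\eta n$ positions has a pseudo-expectation and satisfies $H(s)\le\eta+C_2/R$ for all $\|s\|\ge1/2$. The constant $C_2$ depends only on $K$.*

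*Proof.* Let $\tilde{\mathbb E}$ evaluate polynomials at the true cumulants, with $\xi_i=1$ exactly at the unchanged positions. Then $\mathsf I$ is the true expectation, so (P1) holds. Lemma 5 gives (P4).

The exponential tails give $\mathbb E\|a_j(X)\|^4\le(dk)^{Ck}$ for $j\le k$. By Lemma 5 and Chebyshev's inequality, with probability at least $1-\epsilon/2$ the second moment matrix of each $a_j$ over $P^\star$ has operator norm at most $2$. Dropping terms preserves this bound. This gives (P2) and, by Cauchy–Schwarz, (P3).

By the density bound and the Vapnik–Chervonenkis inequality, with probability at least $1-\epsilon/2$ every slab $\{|\langle s,x\rangle-\tau|\le t\}$ with $\|s\|\ge1/2$ has $P^\star$-mass at most $Ct+1/R$. We have $\varphi(t)\le\min\{1,4/(Rt)^2\}$. Integrating over level sets therefore bounds the average in (6) over $P^\star$ by $C_2/R$. The changed positions add at most $\eta$. ∎

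## 5 A Lower Bound on the Error of Every Halfspace

In this section $P$ is arbitrary, and $\tilde{\mathbb E}$ is any pseudo-expectation for it.

By (P1), $\|f\|_*=(\tilde{\mathbb E}|f|^2)^{1/2}$ is a seminorm on the complexification of $\mathcal P_{3k}$, and it obeys the Cauchy–Schwarz inequality. A nonnegative univariate polynomial is a sum of squares, and $\xi_i$ and $1-\xi_i$ equal their own squares. Hence (P1) also gives
$$\tilde{\mathbb E}\big[\zeta\,\mathsf I\big(p(\langle u,x\rangle)\big)\big]\ge0\qquad\text{for }\zeta\in\{1,\xi_i,1-\xi_i\}, \tag{7}$$
for every $u\in\mathbb R^d$ and every nonnegative univariate polynomial $p$ of degree at most $2k$. In particular, $0\le\tilde{\mathbb E}\xi_i\le1$.

For $s\in\mathbb R^d$, let $\mathcal F(s)$ consist of the functions
$$\mathbf 1\{y=b\}\cos(\omega\langle s,x\rangle),\qquad\mathbf 1\{y=b\}\sin(\omega\langle s,x\rangle)\qquad(b=\pm1,\ |\omega|\le R).$$
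Put $Q_{f,j}(v)=\|\mathsf S(fa_j)[v^{\otimes j}]\|_*^2$ for $v\in\mathbb R^d$. This is a homogeneous polynomial of degree $2j$. We say that $s$ is *terminal* for a unit vector $w$ if the residual $u=w-s$ has $\|u\|\le1$ and satisfies two conditions:

- **(T1)** $T_q[u^{\otimes(h_q+2)}]\le\delta^{h_q}$ for $1\le q\le2k-2$.
- **(T2)** $Q_{f,j}(u)\le k^{-2j}$ for $1\le j\le k$ and $f\in\mathcal F(s)$.

**Proposition 7.** *Let $s$ be terminal for $w$. Suppose that $\|s\|<1/2$ or $H(s)\le\eta+(C_2+2)/R$. Then, for every $\theta$,*
$$\min_\tau\mathrm{err}_P(s,\tau)\le\mathrm{err}_P(w,\theta)+2\eta+C/R,$$
*where $C$ does not depend on $C_1$.*

Informally, (T1) gives the residual projection subgaussian formal moments, and (T2) makes it nearly independent of $(\langle s,x\rangle,y)$. The next two lemmas state these facts for $\tilde{\mathbb E}$. In both, $s$ is terminal for $w$. We abbreviate $c_l[u^{\otimes l}]$ to $c_l$ and $a_j(x)[u^{\otimes j}]$ to $a_j$, and we set
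$$\chi_l(\omega)=\sum_{j<l}c_j(\mathrm i\omega)^j .$$
We repeatedly use the bound $(5R)^k/\sqrt{k!}\le2^{-k}$, which follows from the choice of $k$.

**Lemma 8.** *The following hold for $|\omega|\le R$.*

1. *$|\tilde{\mathbb E}c_l|\le5^l/\sqrt{l!}$ for $l\le2k$, and $\|c_l\|_*\le5^l/\sqrt{l!}$ for $l\le k$.*
2. *$\|\chi_{k-j}(\omega)\|_*\le2^{j+1}$ for $0\le j<k$.*
3. *If $\|u\|\ge1/2$, then $|\tilde{\mathbb E}\chi_k(\omega)|\le e^{-\sigma^2\omega^2/16}+2^{-k}$.*

*Proof.* Let $\lambda_q=u^{\mathsf T}M_q(u)u$, so that
$$\Lambda(tu)=\frac{\sigma^2\|u\|^2t^2}2+\sum_{q=1}^{2k-2}\frac{\lambda_qt^{q+2}}{q+2}.$$
We first show that
$$\Big|\tilde{\mathbb E}\prod_i\lambda_{q_i}\Big|\le\prod_i\delta^{q_i}\qquad\text{whenever }\sum_i(q_i+2)\le2k. \tag{8}$$

Fix $q$ and put $m_a=u^{\mathsf T}M_q(u)^au$. Both $m_{2a}$ and $m_{2a}-m_a^2$ are sums of squares, because $uu^{\mathsf T}\preceq\mathrm{Id}$. Factoring the difference of powers shows that $m_{2a}^r-m_a^{2r}$ is also a sum of squares. Applying this for $a=1,2,4,\dots$ with $2ar=\ell_q$, and then using (T1), gives
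$$0\le\tilde{\mathbb E}\lambda_q^{\ell_q}\le\tilde{\mathbb E}m_{\ell_q}\le\delta^{q\ell_q}. \tag{9}$$

Assign *size* $1/\ell_q$ to the factor $\lambda_q/\delta^q$. We claim that a product $\Pi$ of such factors with total size at most $2^{-r}$ satisfies $|\tilde{\mathbb E}\Pi^{2^r}|\le1$. We use downward induction on $r$. The claim is trivial for the empty product. It is (9) for a single factor of size exactly $2^{-r}$.

In any other case all sizes are powers of two not exceeding $2^{-r-1}$. Filling one part greedily in decreasing order of size splits $\Pi=\Pi_1\Pi_2$ into two parts of size at most $2^{-r-1}$. Both $\Pi_1^{2^r}$ and $\Pi_2^{2^r}$ have weight at most $2k$, so Cauchy–Schwarz completes the induction. The case $r=0$ gives (8), since $1/\ell_q<(q+2)/(2k)$.

Let $\Gamma(t)=t^2/2+\sum_{q\ge1}\delta^qt^{q+2}$, and let $g_l$ be the coefficient of $t^l$ in $e^{\Gamma(t)}$. Each $c_l$ is a polynomial in the $\lambda_q$ with nonnegative coefficients. So (8) gives $|\tilde{\mathbb E}c_l|\le g_l$ for $l\le2k$, and $\tilde{\mathbb E}c_l^2\le g_l^2$ for $l\le k$. For $1\le l\le2k$ we have $\Gamma(\sqrt l)\le3l/2$. Hence $g_l\le e^{3l/2}l^{-l/2}\le5^l/\sqrt{l!}$, which proves the first claim.

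For the second claim, let $p(t)$ be the Taylor polynomial of $e^{\mathrm i\omega t}$ of degree $l-1$, where $1\le l\le k$. Then $\chi_l=\mathsf I(p(\langle u,x\rangle))$. Applying (P1) to the real and imaginary parts of $p(\langle u,x\rangle)-\chi_l$ gives $\|\chi_l\|_*^2\le\tilde{\mathbb E}\,\mathsf I(|p(\langle u,x\rangle)|^2)$. Since $|p(t)|^2\le2+2(Rt)^{2l}/l!^2$, it follows from (7) and the first claim that
$$\|\chi_l\|_*^2\le2+2(100R^2)^l/l! .$$
The right-hand side is at most $4$ if $l\ge k/2$, and at most $4\cdot2^k$ in all cases. This proves the second claim.

For the third claim, apply $\tilde{\mathbb E}$ to the terms of degree less than $k$ in the series $\exp(\sum_q\lambda_qt^{q+2}/(q+2))$. Call the resulting polynomial $E(t)$. By (8), its coefficients are bounded in absolute value by those of $e^{\Gamma(t)-t^2/2}$.

The number $\tilde{\mathbb E}\chi_k(\omega)$ is the Taylor polynomial of degree $k-1$ of $e^{\sigma^2\|u\|^2t^2/2}E(t)$, evaluated at $t=\mathrm i\omega$. The omitted terms sum to at most $(R/\sqrt k)^ke^{\Gamma(\sqrt k)}\le2^{-k}$. The function itself has modulus at most $\exp(-\sigma^2\omega^2/8+2\delta R\omega^2)$ at that point, and $2\delta R\le\sigma^2/16$. ∎

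**Lemma 9.** *Let $b=\pm1$, $|\omega|\le R$ and $f=\mathbf 1\{y=b\}e^{\mathrm i\omega\langle s,x\rangle}$. Then*
$$\Big|\tilde{\mathbb E}\,\mathsf S\big(fe^{\mathrm i\omega\langle u,x\rangle}\big)-\tilde{\mathbb E}\big[\mathsf S(f)\chi_k(\omega)\big]\Big|\le20|\omega|/k .$$

*Proof.* By (4), $\langle u,x\rangle^l/l!=\sum_{j\le l}c_{l-j}a_j$. By (T2), both $\|\mathsf S(fa_j)\|_*$ and $\|\mathsf S(a_j)\|_*$ are at most $2k^{-j}$ for $1\le j\le k$. For the latter we take $\omega=0$ and sum over the two labels. Also $\|\mathsf S(1)\|_*\le1$. Lemma 8 now gives
$$\frac{\tilde{\mathbb E}\,\mathsf S(\langle u,x\rangle^k)}{k!}\le\sum_{j=0}^k\frac{2\cdot5^{k-j}}{k^j\sqrt{(k-j)!}}\le\frac{3\cdot5^k}{\sqrt{k!}} .$$

The numbers $\tilde{\mathbb E}\xi_i$ are nonnegative and $k$ is even. So replacing $e^{\mathrm i\omega\langle u,x\rangle}$ by its Taylor polynomial of degree $k-1$ changes the first term in the statement by at most $3(5|\omega|)^k/\sqrt{k!}\le3|\omega|/k$. After this replacement the term equals
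$$\sum_{j<k}(\mathrm i\omega)^j\,\tilde{\mathbb E}\big[\mathsf S(fa_j)\chi_{k-j}(\omega)\big].$$
The summand with $j=0$ is the second term in the statement. By Cauchy–Schwarz and Lemma 8, the others total at most $4\sum_{j\ge1}(2|\omega|/k)^j\le16|\omega|/k$. ∎

To pass from exponentials to the classification error we use Beurling's minorant of the step function. In our scaling, [Vaa85, Lemma 5 and Theorem 6] provide a smooth real function $\psi$ with
$$\mathbf 1\{t\ge0\}-\varphi(t)\le\psi(t)\le\mathbf 1\{t>0\},\qquad\psi(t)=\int_{-R}^R\frac{e^{\mathrm i\omega t}-1}{\mathrm i\omega}\,\varrho(\omega)\,d\omega, \tag{10}$$
where $|\varrho|$ is bounded by an absolute constant. In the notation of that paper, $\psi(t)=\frac12(1+H-K)(Rt/2\pi)$. By (6) and (10), the $k$th derivatives of $\varphi$ and $\psi$ are bounded by $CR^k$.

*Proof of Proposition 7.* For a smooth function $F$ on $\mathbb R$, define the formal average
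$$\mathsf AF=\sum_{l<k}c_lF^{(l)}(0).$$
Then $\mathsf A1=1$ and $\mathsf Ae^{\mathrm i\omega t}=\chi_k(\omega)$. If $F\ge0$ and $|F^{(k)}|\le CR^k$, then the Taylor polynomial of $F$ of degree $k-1$, plus $CR^kt^k/k!$, is nonnegative. Therefore (7) and Lemma 8 give
$$\tilde{\mathbb E}[\zeta\,\mathsf AF]\ge-CR^k\,\tilde{\mathbb E}[\zeta c_k]\ge-CR^k\,\tilde{\mathbb E}c_k\ge-C2^{-k}\qquad(\zeta\in\{1,1-\xi_i\}). \tag{11}$$

Let $F_i(t)=\psi\big(-y_i(\langle s,x_i\rangle+t-\theta)\big)$ and $\bar F=\frac1n\sum_iF_i$. We claim that
$$\begin{aligned}\mathrm{err}_P(w,\theta)&\ge\frac1n\sum_i\tilde{\mathbb E}[\xi_i]\,F_i(\langle u,x_i\rangle)\\&\ge\frac1n\sum_i\tilde{\mathbb E}[\xi_i\,\mathsf AF_i]-C/R\\&\ge\tilde{\mathbb E}\,\mathsf A\bar F-\eta-C/R .\end{aligned} \tag{12}$$

The first line uses the upper bound in (10) and $0\le\tilde{\mathbb E}\xi_i\le1$. For the second line, insert the integral in (10), and apply Lemma 9 to each label $b$ at frequency $-b\omega$. The constant terms cancel, and the factor $|\omega|$ in the lemma cancels the denominator. The total error is at most $CR/k\le C/R$.

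For the third line, apply (11) to $1-F_i$ with $\zeta=1-\xi_i$. This gives $\tilde{\mathbb E}[(1-\xi_i)\mathsf AF_i]\le\tilde{\mathbb E}(1-\xi_i)+C2^{-k}$. We then average over $i$ and use (P2).

Next let $J(t)=\frac1n\sum_i\varphi(\langle s,x_i\rangle+t-\theta)$. The lower bound in (10) gives $\bar F(t)+J(t)\ge\mathrm{err}_P(s,\theta-t)$ for every $t$. By (11),
$$\tilde{\mathbb E}\,\mathsf A\bar F\ge\min_\tau\mathrm{err}_P(s,\tau)-\tilde{\mathbb E}\,\mathsf AJ-C2^{-k}. \tag{13}$$

It remains to bound $\tilde{\mathbb E}\,\mathsf AJ$. If $\|s\|\ge1/2$, then (11) applied to $H(s)-J$ gives $\tilde{\mathbb E}\,\mathsf AJ\le\eta+C/R$. If $\|s\|<1/2$, then $\|u\|\ge1/2$, and (6) and Lemma 8 give
$$\tilde{\mathbb E}\,\mathsf AJ\le\frac1R\int_{-R}^R|\tilde{\mathbb E}\chi_k(\omega)|\,d\omega\le C/R .$$
Combining either bound with (12) and (13) proves the proposition. ∎

## 6 The Tester-Learner

It remains to find a terminal vector for the unknown best halfspace. Given a pseudo-expectation, we construct the sampler of Proposition 4 for each $T_q$, which (P4) permits. Since $h_q\le4k$ and $\delta^{-2}=16k$, this takes time $d^{O(k)}e^{O(k^2)}$. All the constructions succeed except with probability $2ke^{-16k}\le\epsilon/2$.

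A *trial* starts at $s=0$ and runs for at most $6400k+900k^2+1$ rounds. In each round it chooses one of three moves uniformly:

- *Cumulant move.* Choose $q$ uniformly, draw a unit vector from the sampler for $T_q$, and add $\delta/20$ times this vector to $s$.
- *Label move.* Choose $j\le k$ uniformly. Choose $f\in\mathcal F(s)$ by drawing its label, trigonometric function and frequency uniformly. Add $\operatorname{Dir}(Q_{f,j})/(30k)$ to $s$.
- *Stop.*

The trial returns its final $s$.

**Lemma 10.** *Suppose that the samplers were constructed successfully. For every unit vector $w$, a trial returns a vector that is terminal for $w$ with probability at least $d^{-Ck}e^{-Ck^5}$.*

*Proof.* Suppose that the current residual $u=w-s$ has $\|u\|\le1$, so that $\|s\|\le2$. A step of length $t$ along a unit vector $b$ with $\langle b,u\rangle\ge t$ lowers $\|u\|^2$ by at least $t^2$. We call such a step *useful*.

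If (T1) fails, Proposition 4 shows that the next round is a useful cumulant move with probability at least $d^{-4}e^{-Ck^3}$.

Suppose instead that (T2) fails for some $j$ and $f$. Write $B=\mathsf S(fa_j)$ for the full tensor of order $j$. A coefficient tensor of $Q_{f,j}$ is the positive semidefinite matrix $\tilde{\mathbb E}[B\otimes B]$, whose norm is at most its trace. So (P3) gives, for every real $f$,
$$\|Q_{f,j}\|\le2\,\tilde{\mathbb E}\,\mathsf S(f^2).$$
In particular, $\|Q_{f,j}\|\le2$ on $\mathcal F(s)$.

The map $f\mapsto Q_{f,j}(u)^{1/2}$ is a seminorm. By the last display and (P2), its value is Lipschitz in the frequency with constant $2\|s\|\le4$. Hence $Q_{f,j}(u)/2\ge(3k)^{-2j}$ on an interval of frequencies in $[-R,R]$ of length $k^{-j}/8$. By Lemma 3, applied to $Q_{f,j}/2$, the next round is a useful label move with probability at least $e^{-Ck^3}$.

If neither condition fails, then $s$ is terminal, and the trial stops with probability $1/3$.

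Initially $\|u\|=1$. A sequence of useful moves therefore contains at most $400/\delta^2=6400k$ cumulant moves and at most $900k^2$ label moves. Induction on these remaining budgets bounds the success probability below by
$$(d^{-4}e^{-Ck^3})^{6400k}\,(e^{-Ck^3})^{900k^2}/3 .\qquad∎$$

*Proof of Theorem 1.* The algorithm has four steps.

1. Find a pseudo-expectation for $P$, and reject if there is none.
2. Construct the samplers, and run $d^{Ck}e^{Ck^5}\log(2/\epsilon)$ independent trials.
3. For each returned $s$ with $\|s\|\ge1/2$, compute $H(s)$ to within $1/R$. Reject if any computed value exceeds $\eta+(C_2+1)/R$.
4. Return the pair $(s,\tau)$ of least empirical error, over all returned $s$ and all thresholds $\tau$. The vector $s=0$ represents a constant classifier.

For Step 3, note that $\varphi$ is $R$-Lipschitz and is at most $4/R^2$ outside $[-1,1]$. It therefore suffices to examine a grid of spacing $R^{-2}$ near the points $\langle s,x_i\rangle$. Step 4 requires only sorting. The total time is
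$$d^{O(k)}e^{O(k^5)}=d^{O(1/\epsilon^2)}\exp(O(\epsilon^{-10})).$$

Completeness follows from Proposition 6.

For soundness, fix any $P$ that passes Step 1. Let $(w,\theta)$ minimize $\mathrm{err}_P$ with $\|w\|=1$. Since $P$ is finite, this includes the constant classifiers. By Lemma 10, with probability at least $1-\epsilon$ the samplers are constructed successfully and some trial returns a vector $s$ that is terminal for $w$. If Step 3 does not reject, Proposition 7 applies to this $s$, and the output satisfies
$$\mathrm{err}_P(h)\le\mathrm{opt}_P+2\eta+C/R .$$
The last term is at most $\epsilon$ when $C_1$ is sufficiently large. ∎
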